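\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{The exact price of robustifying an arbitrary statistic}
\end{center}

\begin{abstract}
We determine how accurately a statistic of $n$ independent observations can be recovered after an adversary has replaced $\delta\sqrt n$ of them. For a given law of the clean data and every statistic of bounded variance, the minimax mean squared error tends, as $n\to\infty$ and then $\delta\to0$, to an explicit part of the variance that is read off from the Hoeffding expansion. This yields a necessary and sufficient condition for an estimator, with any tight limit law in finite or infinite dimensions, to be robustifiable without loss against $o(\sqrt n)$ outliers. The same condition is necessary and sufficient in regular parametric models with unknown parameter. We also obtain a robust Neyman--Pearson lemma for dependent alternatives. When no model is available and the leave-one-out differences are sub-Gaussian, we show that the sharp threshold falls from $\sqrt n$ to $(n/\log n)^{1/3}$.\\\\
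\textbf{Keywords:} robust estimator, adversarial contamination, Hoeffding expansion, Lindeberg condition, minimax risk, noise stability
\end{abstract}
\tableofcontents

\section{Introduction}

This paper asks which statistics can be protected against adversarial contamination, and what the protection costs. Let $f(X)$ be a statistic of $n$ independent observations. An adversary inspects the sample and replaces $l$ observations. From the altered sample we try to recover the value $f(X)$ that the clean sample would have given. We compute the smallest possible mean squared error when $l$ is just below $\sqrt n$. In the Hoeffding expansion of $f$, discard the terms of high order, and the terms that involve a group of observations carrying much more than a fraction $1/n$ of the variance. We call the discarded variance the \emph{fragile variance}. Our main result, Theorem \ref{t-main}, says that it equals the limiting minimax risk. No smoothness, symmetry, linear approximation or limit law is assumed.

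The question comes from the work of Passeggeri and Reid \cite{PR}, who seek one robustification procedure for all estimators, including those with values in function spaces. Their Quantile-of-Estimators (QoE) takes a quantile of estimates computed on disjoint blocks. It is asymptotically normal under an amount of contamination that depends on how fast the initial estimator converges in distribution. For the sample mean with three moments it tolerates $o(n^{1/4})$ outliers and multiplies the variance by $\pi/2$. This leaves three questions. Can the initial estimator itself be kept? How many outliers can be tolerated? Which property of the estimator decides the matter?

Our formula answers all three for a known law and for regular parametric models. The initial estimator can be kept under every $o(\sqrt n)$ contamination exactly when its bounded distance functions have no fragile variance. The order $\sqrt n$ cannot be reached by any non-degenerate estimator. For a symmetric statistic with Doob martingale increments $\xi_k$, the fragile variance is zero if and only if
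\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{k=1}^n\E\big[\xi_k^2\one_{\{|\xi_k|>K/\sqrt n\}}\big]=0 .
\]
Asymptotic normality is neither necessary nor sufficient, and no rate of convergence is needed.

These procedures use a model for the clean data, which the QoE does not. We show that a model is indispensable. Without one, statistics with sub-Gaussian leave-one-out differences of size $n^{-1/2}$ can be robustified against $o((n/\log n)^{1/3})$ outliers, and in general against no more. All our results concern statistical possibility, and we make no claim of computational efficiency.

The classical theory of bounded influence and shrinking neighborhoods \cite{Hampel,Rieder} treats asymptotically linear estimators, which correspond to the first order of the Hoeffding expansion. Block methods for means in general norms are studied in \cite{Minsker}. Recovery of the clean value of a statistic was studied for the Gaussian sample mean by Chen, Ding, Majid and McKelvie \cite{CDMM}, and related lower bounds for Gaussian mean estimation are due to Iverson, Kamath, Mouzakis and Smith \cite{IKMS}. Those papers give rates for one estimation problem, in high dimension and over a wide range of $l$. We give the exact limiting risk for every statistic, at the scale where limit laws can survive. Procedures for arbitrary statistics also appear in differential privacy; see \cite{SS} and its references.

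Several of our tools are borrowed. Truncating kernels by their conditional second moments is an idea from the theory of $U$-statistics \cite{GLZ,LZ}. The symmetrization in Lemma \ref{l-fourth} is Bourgain's \cite{Bourgain}, and the isoperimetric step in Lemma \ref{l-average} is of the type studied in \cite{BG}. The auxiliary Lemma \ref{l-repair} adapts the coordinate-wise repair of functions in \cite{JR,BRY} and the gradient flow argument of \cite{FP}. Theorem \ref{t-param} uses Le Cam's discretization, and the upper bound in Theorem \ref{t-free} is the resilience argument of \cite{SCV}.

Section \ref{s-def} defines the fragile variance. Section \ref{s-main} contains the main results and examples. Section \ref{s-tools} states the properties of trimmed expansions and Lipschitz functions on which they rest. All proofs are in the Appendix.

\section{Trimmed Hoeffding expansions}\label{s-def}

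Let $X=(X_1,\dots,X_n)$ have independent coordinates with values in standard Borel spaces. The spaces and laws may depend on $n$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$. Let $E_i$ denote integration over the $i$-th coordinate, and put $D_i=I-E_i$ and $D_S=\prod_{i\in S}D_i$. Every $f\in L^2$ has the orthogonal Hoeffding expansion
\[
f=\sum_{S\subseteq\{1,\dots,n\}}f_S,\qquad f_S=D_S\prod_{i\notin S}E_i\,f .
\]
The term $f_S$ depends only on $X_S=(X_i)_{i\in S}$ and is centered in each of these variables. Given $X_J$, the terms with $S\supseteq J$ remain orthogonal, and their sum is $D_Jf$. Hence
\begin{equation}\label{e-parseval}
\sum_{S\supseteq J}\E[f_S^2\mid X_J]=\E[(D_Jf)^2\mid X_J].
\end{equation}

For non-empty $J$ and $k\ge|J|$ define
\[
w_{k,J}=\sum_{S\supseteq J,\ |S|=k}\E[f_S^2\mid X_J].
\]
This measures how much of the variance of order $k$ is carried by the observed values $X_J$. Fix an integer $m\ge1$ and a number $M>0$, and for non-empty $S$ set
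\[
\chi_S=\one_{\{|S|\le m\}}\prod_{\emptyset\ne J\subseteq S}\one_{\{w_{|S|,J}\le M^2/n\}} .
\]
The \emph{trimmed statistic} and the \emph{discarded variance} are
\[
f^\circ=\E f+\sum_{S\ne\emptyset}D_S(\chi_Sf_S),\qquad F_{m,M}(f)=\sum_{S\neq\emptyset}\E[(1-\chi_S)f_S^2].
\]
The Hoeffding terms of $f-f^\circ$ are $D_S((1-\chi_S)f_S)$, so
\begin{equation}\label{e-trim}
\|f-f^\circ\|^2\le F_{m,M}(f).
\end{equation}
The quantity $F_{m,M}(f)$ is non-increasing in $m$ and $M$. The \emph{fragile variance} of a sequence of statistics $(f_n)$ is
\[
\Phi(f_n)=\inf_{m,M}\ \limsup_{n\to\infty}F_{m,M}(f_n).
\]

\section{Robustness of a general statistic}\label{s-main}

Let $d(x,z)$ be the number of coordinates in which $x$ and $z$ differ. A sample with $l$ outliers is any $z$ with $d(z,X)\le l$. Both the positions and the values of the outliers may depend on $X$. The minimax risk of recovering a real statistic $f$ is
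\[
\risk_l(f)=\inf_R\ \E\sup_{z:\,d(z,X)\le l}\big(R(z)-f(X)\big)^2,
\]
where $R$ ranges over Borel functions. Such suprema are universally measurable, which suffices for all the integrals below. For an estimator $Z_n$ of $\theta_0$ with rate $a_n$, one takes $f_n=a_n(Z_n-\theta_0)$. Until Section \ref{ss-unknown}, the procedure $R$ may depend on the law of $X$.

\subsection{The price of robustness}\label{ss-price}

\begin{thm}\label{t-main}
For every sequence of real statistics with $\sup_n\Var f_n<\infty$,
\begin{equation}\label{e-main}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\risk_{\lceil\delta\sqrt n\rceil}(f_n)=\sup_{l_n=o(\sqrt n)}\limsup_{n\to\infty}\risk_{l_n}(f_n)=\Phi(f_n).
\end{equation}
More precisely, let $\Var f\le1$, $l\ge1$ and $\delta=l/\sqrt n$. For all $m$, $M$ and all $B>2$,
\begin{align}
\risk_l(f)^{1/2}&\le F_{m,M}(f)^{1/2}+3\,(50^mM\delta)^{1/2},\label{e-upper}\\
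\risk_l(f)^{1/2}&\ge F_{m,M}(f)^{1/2}-\frac{3B}{\delta}\Big(\frac1m+\frac{8^m}{M^2}\Big)^{1/2}-\frac{2}{\delta\sqrt{\log(B/2)}}.\label{e-lower}
\end{align}
\end{thm}

For given $\delta$, the error terms do not depend on $n$, on $f$ or on the law of the data. The procedure behind \eqref{e-upper} has two steps. It first trims $f$ to $f^\circ$. It then approximates $f^\circ$ by a function that moves by $O(n^{-1/2})$ when any one observation is replaced.

The next result shows that $\sqrt n$ is the largest scale of interest.

\begin{pro}\label{p-ceiling}
For every $f\in L^2$ and $l\ge1$, with $\delta=l/\sqrt n$, we have $\risk_l(f)\ge\big(\frac{\delta}{2+\delta}\big)^2\Var f$.
\end{pro}

\begin{exmp}[Linear statistics]
If $f_n=\sum_i\psi_{n,i}(X_i)$ with centered summands, then $w_{1,\{i\}}=\psi_{n,i}^2$ and
\[
\Phi(f_n)=\lim_{M\to\infty}\limsup_{n\to\infty}\sum_i\E\big[\psi_{n,i}^2\one_{\{|\psi_{n,i}|>M/\sqrt n\}}\big].
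\]
This is zero for the standardized mean of a fixed law with finite variance. For a least squares coefficient with fixed design and a fixed error law, it is the variance contributed by the observations whose weights are of larger order than the root mean square weight.
\end{exmp}

\begin{exmp}[Pearson's statistic]
Let the $X_i$ be i.i.d.\ on $N=N_n\to\infty$ cells with probabilities $p_a>0$. The standardized off-diagonal part of Pearson's statistic is
\[
f_n=\frac{\sqrt2}{n\sqrt N}\sum_{i<j}\Big(\frac{\one_{\{X_i=X_j\}}}{p_{X_i}}-1\Big),
\]
and the summands are its Hoeffding terms. Pairs in different cells carry total variance at most $1/N$. Pairs in cell $a$ carry variance $(1-1/n)(1-p_a)^2/N$, and for such a pair
\[
n\,w_{2,\{i\}}=\frac{2(1-1/n)(p_a^{-1}-1)}{N},\qquad n\,w_{2,\{i,j\}}=\frac{2(p_a^{-1}-1)^2}{nN}.
\]
Therefore
\[
\Phi(f_n)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1N\,\#\Big\{a:\ p_a<\frac{\varepsilon}{\min(N,\sqrt{nN})}\Big\}.
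\]
The price of robustness is the proportion of rare cells. With equiprobable cells it is $0$ if $N=O(n)$ and $1$ if $N/n\to\infty$, although the statistic is asymptotically normal whenever $N=o(n^2)$ \cite{RW}.
\end{exmp}

\begin{exmp}[Binary data]
Let the $X_i$ be uniform signs, and let $f_n$ have variance at most one and be invariant under a transitive group of permutations. This covers voting rules that treat voters alike and isomorphism invariants of a uniform random graph. Each $f_S^2$ is constant, and $w_{k,J}\le w_{k,\{i\}}\le k/n$ for $i\in J$. So $\Phi(f_n)=\lim_m\limsup_n\sum_{|S|>m}\|(f_n)_S\|^2$. The vanishing of this limit is noise stability in the sense of \cite{BKS}. Thus $f_n$ can be recovered after $o(\sqrt n)$ adversarial changes exactly when it is insensitive to $o(n)$ random changes.
\end{exmp}

\subsection{Robustification without loss}\label{ss-lossless}

Let $T_n$ take values in a metric space $(\mathbb X,\rho)$. Of statistics and procedures with values in $\mathbb X$ we only require that their distance to each fixed point be Borel. This allows $D[0,1]$ with the supremum norm.

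We say that $T_n$ is \emph{robustifiable against $l_n$ outliers} if there are procedures $R_n$, Borel sets $G_n$ and numbers $\varepsilon_n\to0$ such that
\begin{equation}\label{e-rob}
\PP(X\in G_n)\ge1-\varepsilon_n,\qquad \rho(R_n(z),T_n(x))\le\varepsilon_n\quad\text{for all }x\in G_n,\ d(z,x)\le l_n .
\end{equation}
It is \emph{fully robustifiable} if this holds for every $l_n=o(\sqrt n)$. Under \eqref{e-rob}, $R_n$ applied to contaminated data has the same limit law as $T_n$ applied to clean data. This remains true under all contiguous alternatives.

Call $T_n$ \emph{asymptotically tight} if for each $\varepsilon>0$ there is a finite $A\subset\mathbb X$ with $\limsup_n\PP(\rho(T_n,A)>\varepsilon)<\varepsilon$. This holds whenever $T_n$ converges in distribution to a tight limit. Put $\phi_y=\min(1,\rho(\cdot,y))$.

\begin{thm}\label{t-lossless}
An asymptotically tight sequence $T_n$ is fully robustifiable if and only if $\Phi(\phi_y(T_n))=0$ for every $y\in\mathbb X$. If $T_n$ has a tight non-degenerate limit law, it is not robustifiable against any $l_n$ with $\limsup_n l_n/\sqrt n>0$.
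\end{thm}

The condition can often be checked without computing the Hoeffding expansion.

\begin{pro}\label{p-criteria}
Let $\sup_n\Var f_n<\infty$.
\\\textnormal{(i)} We have $\Phi(f_n)=0$ if there are statistics $f_{n,i}$, not depending on $X_i$, such that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{i=1}^n\E\big(|f_n-f_{n,i}|-K/\sqrt n\big)_+^2=0 .
\]
\textnormal{(ii)} Let the $X_i$ be identically distributed, let $f_n$ be symmetric, and put $\xi_k=\E[f_n\mid X_1,\dots,X_k]-\E[f_n\mid X_1,\dots,X_{k-1}]$. Then $\Phi(f_n)=0$ if and only if
\[
\lambda(K):=\limsup_{n\to\infty}\sum_{k=1}^n\E\big[\xi_k^2\one_{\{|\xi_k|>K/\sqrt n\}}\big]\to0\quad\text{as }K\to\infty .
\]
\end{pro}

\begin{exmp}[Estimators in Banach spaces]
Let the observations be i.i.d.\ with a fixed law. Suppose that $T_n=\sqrt n(Z_n-\theta_0)$ has a tight limit in a Banach space, and that $T_n=n^{-1/2}\sum_i\psi(X_i)+o_p(1)$ with $\E\|\psi(X_1)\|_{\mathbb X}^2<\infty$. The remainder does not affect \eqref{e-rob}. Removing the $i$-th summand changes $\phi_y$ by at most $\|\psi(X_i)\|_{\mathbb X}/\sqrt n$. By Proposition \ref{p-criteria}(i), $T_n$ is fully robustifiable. In $C[0,1]$ and $D[0,1]$ this preserves the whole functional limit theorem.
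\end{exmp}

\begin{exmp}[Log-determinants in high dimension]
Let $X_i\sim N(0,I_p)$ with $p/n\to\gamma\in(0,1)$, and $f_n=\log\det\sum_iX_iX_i^\top$. Block methods do not apply, because a block with fewer than $p$ observations has determinant zero. Deleting $X_i$ changes $f_n$ by a variable distributed as $\log(V+V')-\log V'$, where $V\sim\chi^2_p$ and $V'\sim\chi^2_{n-p}$ are independent. Its centered fourth moment is $O(n^{-2})$. The Efron--Stein inequality bounds $\Var f_n$, and Proposition \ref{p-criteria}(i) gives $\Phi(f_n)=0$.
\end{exmp}

\subsection{Optimal robust tests}\label{ss-tests}

Let the law of $X$ be the null hypothesis, and let the alternative $Q_n$ have likelihood ratio $\Lambda_n$. The observations may be dependent under $Q_n$, as they are for mixtures of alternatives. For $s\ge0$ define
\[
\Pi_{n,l}(s)=\sup_{0\le\varphi\le1}\Big\{\E_{Q_n}\inf_{d(z,X)\le l}\varphi(z)-s\,\E\sup_{d(z,X)\le l}\varphi(z)\Big\}.
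\]
As $s$ varies, these numbers describe the best trade-off between power and size under contamination. The Neyman--Pearson lemma states that $\Pi_{n,0}(s)=\E(\Lambda_n-s)_+$.

\begin{thm}\label{t-NP}
Let $\sup_n\Var\Lambda_n<\infty$. Suppose that $F_{m,M}(\Lambda_n)$ converges for all integers $m,M$, as is always the case along a subsequence. Then, for every $s\ge0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pi_{n,\lceil\delta\sqrt n\rceil}(s)=\lim_{m,M\to\infty}\limsup_{n\to\infty}\E(\Lambda_n^\circ-s)_+ .
\]
\end{thm}

So contamination just below $\sqrt n$ replaces the likelihood ratio by its trimmed version. This is a counterpart, for general alternatives, of Huber's censored likelihood ratio test \cite{Huber} for independent observations.

\subsection{Unknown law of the clean data}\label{ss-unknown}

We now take i.i.d.\ observations from an unknown law. In a regular parametric model, not knowing the parameter is no obstacle to robustification without loss.

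\begin{thm}\label{t-param}
Let $\Theta\subseteq\mathbb R^k$ be open. Let $(P_\theta)_{\theta\in\Theta}$ be identifiable and differentiable in quadratic mean, with non-singular Fisher information everywhere. Let $l_n=o(\sqrt n)$. If $T_n$ is robustifiable against $l_n$ outliers under each $P_\theta$, then there are procedures $R_n$, not depending on $\theta$, that satisfy \eqref{e-rob} under every $P_\theta$.
\end{thm}

Here $G_n$ and $\varepsilon_n$ may depend on $\theta$. For an estimator $Z_n$ of a parameter $\tau(\theta)$ in a normed space, apply the theorem to $T_n=a_nZ_n$. Robustifiability is unaffected by translation, so the hypothesis is checked by applying Theorem \ref{t-lossless} to $a_n(Z_n-\tau(\theta))$. The robust estimator is $R_n/a_n$.

Finally we remove the model altogether. Let $T$ be a real symmetric statistic defined for the sample sizes $n-2l,\dots,n$. Let $\mathcal P(T,\sigma)$ be the set of all laws under which
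\[
\E\exp\Big(\frac{(T(X_1,\dots,X_j)-T(X_1,\dots,X_{j-1}))^2}{\sigma^2}\Big)\le2,\qquad n-2l<j\le n .
\]

\begin{thm}\label{t-free}
Let $n$ exceed an absolute constant, let $1\le l\le\sqrt n$ and $\sigma>0$, and put $e=\sigma l^{3/2}\sqrt{\log n}$.
\\\textnormal{(i)} For every $T$ there is a procedure $R$, depending only on $T$ and $l$, such that under every law in $\mathcal P(T,\sigma)$
\[
\PP\Big(\sup_{d(z,X)\le l}|R(z)-T(X)|\le11e\Big)\ge1-4/n .
\]
\textnormal{(ii)} There is a statistic $T$ on a finite sample space such that, for every procedure $R$, some law in $\mathcal P(T,\sigma)$ gives
\[
\PP\Big(\sup_{d(z,X)\le l}|R(z)-T(X)|\ge e/23\Big)\ge1/3 .
\]
\end{thm}

For $\sigma=n^{-1/2}$ the error tends to zero exactly when $l=o((n/\log n)^{1/3})$. Part (i) needs no model and no rate of convergence, and it preserves any limit law.

\begin{rem}\label{r-moments}
Let $\sigma=n^{-1/2}$, and weaken the sub-Gaussian condition to a bound $\sigma$ on the $L^p$ norm, for some $p>2$. Under any single law in this class, Proposition \ref{p-criteria}(i) shows that $T$ is fully robustifiable. Yet the construction in (ii) forces an error of at least $1/2$ on every model-free procedure with only $\lceil4p\rceil$ outliers. So Theorem \ref{t-param} needs some restriction on the model.
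\end{rem}

\section{Trimming, moments and Lipschitz functions}\label{s-tools}

A function $g$ is \emph{$c$-Lipschitz} if $|g(x)-g(y)|\le c\,d(x,y)$ for all $x,y$. In that case $|D_ig|\le c$. Fix $f,m,M$, put $v=\Var f$, and use the indicators $\chi_S$ of $f$ to define the seminorm
\[
\|g\|_\chi^2=\sum_{S\ne\emptyset}\E[(1-\chi_S)g_S^2].
\]
Then $\|g\|_\chi\le\|g\|$ and $\|f\|_\chi^2=F_{m,M}(f)$. The first lemma says that a function with small increments has almost no variance on the part of the expansion that trimming discards.

\begin{lem}\label{l-blind}
Let $g\in L^2$ and $b\ge0$, and let $g_i\in L^2$ not depend on $X_i$. Then
\[
\|g\|_\chi^2\le2nb^2\Big(\frac1m+\frac{8^mv}{M^2}\Big)+2\sum_{i=1}^n\E(|g-g_i|-b)_+^2 .
\]
\end{lem}

The next two lemmas together show that the retained part is close to a Lipschitz function.

\begin{lem}\label{l-fourth}
We have $\sum_{i=1}^n\E(D_if^\circ)^4\le50^{2m}M^2v/n$.
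\end{lem}

\begin{lem}\label{l-repair}
For $u\in L^2$ and $b>0$ there is a $2b$-Lipschitz Borel function $g$ with $\|u-g\|^2\le b^{-2}\sum_{i=1}^n\E(D_iu)^4$.
\end{lem}

The last lemma reduces arbitrary procedures to Lipschitz ones.

\begin{lem}\label{l-average}
Let $R$ be a real Borel function and $l\ge1$. Let $L(x)$ and $U(x)$ be the infimum and supremum of $R$ on $\{z:d(z,x)\le l\}$, and put
\[
\bar R(x)=\frac1l\sum_{r=0}^{l-1}\ \sup_{d(z,x)\le r}R(z).
\]
\textnormal{(i)} We have $L\le\bar R\le U$. If $d(x,y)=1$ and $U(x)<\infty$, then $\bar R(y)-\bar R(x)\le(U(x)-L(x))/l$.
\\\textnormal{(ii)} If $\|R\|\le2$ and $B>2$, there is a bounded, universally measurable, $(2B/l)$-Lipschitz function $g$ with
\[
\E\,\dist(g,[L,U])^2\le\frac{4n}{l^2\log(B/2)} .
\]
\end{lem}

\section{Appendix}

We write $X^{(i)}$ for $X$ with its $i$-th coordinate replaced by an independent copy.

\section*{Proofs of Section \ref{ss-price}}

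\begin{proof}[Proof of Theorem \ref{t-main}]
Let $\Var f\le1$. By Lemmas \ref{l-fourth} and \ref{l-repair}, for every $b>0$ there is a $2b$-Lipschitz Borel function $g$ with
\begin{equation}\label{e-approx}
\|f^\circ-g\|\le\frac{50^mM}{b\sqrt n}.
\end{equation}
Taking $R=g$ and using \eqref{e-trim} gives
\[
\risk_l(f)^{1/2}\le F_{m,M}(f)^{1/2}+\frac{50^mM}{b\sqrt n}+2lb .
\]
Minimizing over $b$ proves \eqref{e-upper}.

For \eqref{e-lower}, assume $\E f=0$. Given a procedure $R$, let $\omega(x)=\sup_{d(z,x)\le l}|R(z)-f(x)|$. Since $R=0$ has risk at most one, it suffices to treat procedures with $\|\omega\|\le1$. These satisfy $\|R\|\le2$. Every point of $[L(x),U(x)]$ is within $\omega(x)$ of $f(x)$. So the function $g$ of Lemma \ref{l-average}(ii) satisfies
\[
\|f-g\|\le\|\omega\|+\frac{2}{\delta\sqrt{\log(B/2)}} .
\]
Lemma \ref{l-blind}, with $g_i=E_ig$ and $b=2B/l$, gives $\|g\|_\chi\le(3B/\delta)(1/m+8^m/M^2)^{1/2}$. Now \eqref{e-lower} follows from $F_{m,M}(f)^{1/2}=\|f\|_\chi\le\|f-g\|+\|g\|_\chi$.

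For \eqref{e-main} we may rescale so that $\Var f_n\le1$. In \eqref{e-upper}, let $n\to\infty$, then $\delta\downarrow0$, and take the infimum over $m,M$. This bounds the first expression in \eqref{e-main} by $\Phi(f_n)$. In \eqref{e-lower}, let $n$, $M$, $m$ and $B$ tend to infinity in this order. This gives
\begin{equation}\label{e-eachdelta}
\limsup_{n\to\infty}\risk_{\lceil\delta\sqrt n\rceil}(f_n)\ge\Phi(f_n)\quad\text{for every }\delta>0 .
\end{equation}
The second expression in \eqref{e-main} is at most the first, because $\risk_l$ is non-decreasing in $l$. By \eqref{e-eachdelta} there are $n_1<n_2<\cdots$ with $\risk_{\lceil\sqrt{n_j}/j\rceil}(f_{n_j})\ge\Phi(f_n)-1/j$. Taking $l_{n_j}=\lceil\sqrt{n_j}/j\rceil$, and $l_n=0$ for other $n$, shows that it is at least $\Phi(f_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-ceiling}]
Let $R$ have finite risk and define $\omega$ as above. Then $|\bar R-f|\le\omega$ and $U-L\le2\omega$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and Lemma \ref{l-average}(i) give
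\[
\Var\bar R\le\sum_{i=1}^n\E\big(\bar R(X^{(i)})-\bar R(X)\big)_+^2\le\frac{4n}{l^2}\|\omega\|^2 .
\]
Hence $(\Var f)^{1/2}\le(1+2/\delta)\|\omega\|$.
\end{proof}

\section*{Proofs of Section \ref{ss-lossless}}

\begin{proof}[Proof of Theorem \ref{t-lossless}]
If \eqref{e-rob} holds, the procedure $\phi_y(R_n)$ shows that
\begin{equation}\label{e-phi}
\risk_{l_n}(\phi_y(T_n))\le\varepsilon_n^2+\varepsilon_n\to0 .
\end{equation}
By \eqref{e-main}, full robustifiability implies $\Phi(\phi_y(T_n))=0$.

Conversely, fix $l_n=o(\sqrt n)$ and $\varepsilon<1/3$, and take the finite set $A$ given by tightness. By \eqref{e-main}, for each $y\in A$ there are procedures $R_n^y$ whose risk for $\phi_y(T_n)$ tends to zero. Let $R_n(z)$ be the first $y\in A$ that minimizes $R_n^y(z)$. For large $n$, with probability at least $1-2\varepsilon$, we have $\rho(T_n,A)\le\varepsilon$ and
\[
|R_n^y(z)-\phi_y(T_n(X))|\le\varepsilon\quad\text{for all }y\in A,\ d(z,X)\le l_n .
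\]
On this event $\rho(R_n(z),T_n(X))\le3\varepsilon$. Letting $\varepsilon$ decrease slowly with $n$ gives \eqref{e-rob}.

Finally, let the limit $Y$ be tight and non-degenerate, and take $y$ in its support. Then $\Var\phi_y(T_n)\to\Var\phi_y(Y)>0$. By Proposition \ref{p-ceiling}, \eqref{e-phi} forces $l_n=o(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-criteria}]
Rescale so that $\Var f_n\le1$. For (i), apply Lemma \ref{l-blind} with $g=f_n$ and $b=K/\sqrt n$. Then let $n$, $M$, $m$ and $K$ tend to infinity in this order.

For (ii), suppose first that $\Phi(f_n)=0$, and fix $\varepsilon>0$. By \eqref{e-trim} and \eqref{e-approx} there are a constant $K$ and $(K/\sqrt n)$-Lipschitz functions $g_n$ with $\limsup_n\|f_n-g_n\|\le\varepsilon$. The Doob increments $\xi_k'$ of $g_n$ are bounded by $K/\sqrt n$. So $|\xi_k|\le2|\xi_k-\xi_k'|$ on the event $\{|\xi_k|>2K/\sqrt n\}$. Since $\sum_k\|\xi_k-\xi_k'\|^2\le\|f_n-g_n\|^2$, we get $\lambda(2K)\le4\varepsilon^2$.

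Suppose now that $\lambda(K)\to0$. Fix $K,K'>0$ and $t\in(0,1)$. Among the last $\lceil tn\rceil$ indices, let $k$ minimize $\E(|\xi_k|-K'/\sqrt n)_+^2$, and put $h=\E[f_n\mid X_1,\dots,X_k]$. Then
\[
\|f_n-h\|^2=\sum_{j>k}\|\xi_j\|^2\le tK^2+\lambda(K)+o(1).
\]
By symmetry, $D_ih$ has the law of $D_kh=\xi_k$ for $i\le k$, and it vanishes for $i>k$. The choice of $k$ therefore gives
\[
\sum_i\E(|D_ih|-K'/\sqrt n)_+^2\le\lambda(K')/t+o(1).
\]
Use $\|f_n\|_\chi\le\|f_n-h\|+\|h\|_\chi$, and apply Lemma \ref{l-blind} to $h$. Letting $n$, $M$ and $m$ tend to infinity yields
\[
\Phi(f_n)^{1/2}\le\big(tK^2+\lambda(K)\big)^{1/2}+\big(2\lambda(K')/t\big)^{1/2}.
\]
Now let $K'\to\infty$, then $t\downarrow0$, then $K\to\infty$.
\end{proof}

\section*{Proofs of Section \ref{ss-tests}}

\begin{proof}[Proof of Theorem \ref{t-NP}]
Fix $m,M$ and put $\varepsilon^2=\lim_nF_{m,M}(\Lambda_n)-\Phi(\Lambda_n)$. This tends to zero as $m,M\to\infty$. Let $\chi'_S$ and $\Lambda_n'$ be the indicators and the trimmed statistic for integers $m'\ge m$ and $M'\ge M$. Since $\chi'_S\ge\chi_S$,
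\[
\|\Lambda_n'-\Lambda_n^\circ\|^2\le F_{m,M}(\Lambda_n)-F_{m',M'}(\Lambda_n)\le\varepsilon^2+o(1).
\]
For every $g\in L^2$,
\[
|\E[(\Lambda_n-\Lambda_n')g]|=\Big|\sum_{S\ne\emptyset}\E[(1-\chi'_S)(\Lambda_n)_S\,g_S]\Big|\le(\Var\Lambda_n)^{1/2}\|g\|_{\chi'} .
\]
Let $g_n$ take values in $[0,1]$ and be $O(n^{-1/2})$-Lipschitz. Apply Lemma \ref{l-blind}, and let $n$, $M'$ and $m'$ tend to infinity. We obtain
\begin{equation}\label{e-orth}
\limsup_{n\to\infty}|\E[(\Lambda_n-\Lambda_n^\circ)g_n]|\le\varepsilon .
\end{equation}

Put $l=\lceil\delta\sqrt n\rceil$ and take tests $\varphi_n$ that attain $\Pi_{n,l}(s)$ up to $1/n$. By Lemma \ref{l-average}(i), $\bar\varphi_n$ is $(1/l)$-Lipschitz and lies between the infimum and the supremum of $\varphi_n$ on each ball of radius $l$. By \eqref{e-orth},
\[
\Pi_{n,l}(s)\le\E[(\Lambda_n-s)\bar\varphi_n]+1/n\le\E(\Lambda_n^\circ-s)_++\varepsilon+o(1).
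\]

For the reverse inequality fix $\eta>0$. Lemmas \ref{l-fourth} and \ref{l-repair} give a constant $K$ and $(K/\sqrt n)$-Lipschitz Borel functions $g_n$ with $\|\Lambda_n^\circ-g_n\|\le\eta$. Let $\varphi_n=\min(1,(g_n-s)_+/\eta)$. Contamination changes this test by at most $Kl/(\eta\sqrt n)$, and $(g_n-s)\varphi_n\ge(g_n-s)_+-\eta$. By \eqref{e-orth},
\[
\Pi_{n,l}(s)\ge\E(\Lambda_n^\circ-s)_+-3\eta-\varepsilon-(1+s)K\delta/\eta-o(1).
\]
Let $n\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$. The left-hand side in the theorem is then within $\varepsilon$ of $\limsup_n\E(\Lambda_n^\circ-s)_+$. Letting $m,M\to\infty$ finishes the proof.
\end{proof}

\section*{Proofs of Section \ref{ss-unknown}}

\begin{proof}[Proof of Theorem \ref{t-param}]
We first build a robust preliminary estimator. Let $(A_j)$ be a countable algebra generating the $\sigma$-field of the sample space, and put $\|\mu\|_*=\sum_{j\ge1}2^{-j}|\mu(A_j)|$. Write $\hat P_z$ for the empirical measure of $z$. Under $P_\theta$,
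\begin{equation}\label{e-emp}
\sup_{d(z,X)\le l_n}\|\hat P_z-P_\theta\|_*\le\|\hat P_X-P_\theta\|_*+l_n/n=O_p(n^{-1/2}).
\end{equation}
Differentiability in quadratic mean, with score $\dot\ell_\theta$, implies
\[
P_t(A)-P_\theta(A)=(t-\theta)^\top\int_A\dot\ell_\theta\,dP_\theta+o(|t-\theta|)
\]
uniformly in $A$. The map $h\mapsto\|h^\top\dot\ell_\theta\,P_\theta\|_*$ is a norm, because the information is non-singular. By continuity and identifiability, for each compact $C\subset\Theta$ containing $\theta$ there is a $\kappa>0$ with
\begin{equation}\label{e-bilip}
\kappa|t-\theta|\le\|P_t-P_\theta\|_*\le\kappa^{-1}|t-\theta|,\qquad t\in C .
\end{equation}

Let $C_1\subset C_2\subset\cdots$ be non-empty compact sets with union $\Theta$. Let $C_{j,n}$ be a maximal $n^{-1/2}$-separated subset of $C_j$. Let $j(z)$ be the least $j$ with $\min_{t\in C_j}\|\hat P_z-P_t\|_*\le n^{-1/4}$, or $1$ if there is none. Let $\tilde\theta(z)$ be the first minimizer of $\|\hat P_z-P_t\|_*$ over the finite set $C_{j(z),n}$.

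Fix $\theta$, and let $j_0$ be the least $j$ with $\theta\in C_j$. By \eqref{e-emp} and compactness, with probability tending to one, $j(z)=j_0$ for all $z$ with $d(z,X)\le l_n$. Fix $\eta>0$. By \eqref{e-emp} and \eqref{e-bilip} there is a $K$ such that, for large $n$ and with probability at least $1-\eta$, all these $z$ satisfy
\[
\tilde\theta(z)\in N_n:=\{t\in C_{j_0,n}:|t-\theta|\le K/\sqrt n\}.
\]
The cardinality of $N_n$ is bounded in $n$.

For each $t$, let $r_n(t)$ be the infimum of the numbers $\varepsilon_n$ for which \eqref{e-rob} can be satisfied under $P_t$. Choose $R_{n,t}$ and $G_{n,t}$ that attain $r_n(t)+1/n$. Define
\[
R_n(z)=R_{n,\tilde\theta(z)}(z).
\]
This does not depend on $\theta$, and it is measurable because $\tilde\theta$ takes countably many values.

Take any $t_n\in N_n$. The laws $P_{t_n}^n$ and $P_\theta^n$ are mutually contiguous \cite[Theorem 7.2 and Example 6.5]{vdV}. So the procedures and sets that work under $P_\theta$ also work under $P_{t_n}$, and $r_n(t_n)\to0$. By contiguity in the other direction, $P_\theta^n(G_{n,t_n})\to1$. Hence $\max_{t\in N_n}r_n(t)\to0$ and $P_\theta^n(\bigcap_{t\in N_n}G_{n,t})\to1$. Outside an event of probability $\eta+o(1)$, the error of $R_n$ thus tends to zero uniformly over the contamination. As $\eta$ is arbitrary, \eqref{e-rob} follows.
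\end{proof}

\begin{proof}[Proof of Theorem \ref{t-free} and Remark \ref{r-moments}]
(i) Write $z_{-S}$ for $z$ with the observations in $S$ deleted. For $|S|=l$ let
\[
\Delta_S(z)=\max\{|T(z_{-S'})-T(z_{-S})|:\ S'\supseteq S,\ |S'|\le2l\}.
\]
Let $\hat S$ minimize $\Delta_S(z)$, and put $R(z)=T(z_{-\hat S})$.

Set $\Gamma=\max_{|S|\le2l}|T(X_{-S})-T(X)|$, and let $O$ be a set of size $l$ that contains the altered positions. Then $\Delta_{\hat S}(z)\le\Delta_O(z)\le2\Gamma$. Since $z_{-(\hat S\cup O)}=X_{-(\hat S\cup O)}$, we get $|R(z)-T(X)|\le3\Gamma$.

There are at most $2n^{2l}$ pairs $(S,i)$ with $i\in S$ and $|S|\le2l$. For each of them, $|T(X_{-S})-T(X_{-(S\setminus\{i\})})|$ exceeds $\sigma\sqrt{(2l+1)\log n}$ with probability at most $2n^{-2l-1}$. So with probability at least $1-4/n$ we have $3\Gamma\le6l\sigma\sqrt{(2l+1)\log n}\le11e$.

(ii) Choose the integer $k$ with $10\le2^{-k}\binom nl<20$. For large $n$ we have $1\le k<n$. An observation is a pair $(a,b)\in\mathbb F_2^{n-k}\times\mathbb F_2$, read as the linear equation $\langle a,s\rangle=b$ in the unknown $s$. Let $\nu(x)$ be the minimum over $s$ of the number of equations in the sample $x$ that $s$ violates. Put
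\[
r=\lceil l/4\rceil,\qquad h=\sigma\sqrt{(l/8)\log n},\qquad T=h\min(\nu,r).
\]
Let $P_*$ be the uniform law. Let $P_s$ be the law with $a$ uniform and $b=\langle a,s\rangle$.

Under $P_s$ we have $T=0$ at every sample size, so $P_s\in\mathcal P(T,\sigma)$. Under $P_*$, consider a sample of size $j\in[n-2l,n]$. A union bound over $s$, together with $\binom nl\ge n^{l/2}$, gives for large $n$
\begin{equation}\label{e-rare}
\PP(\nu<r)\le2^{n-k-j}(n+1)^{r-1}\le20\cdot4^l(n+1)^{l/4}n^{-l/2}\le n^{-l/8}.
\end{equation}
Adding an observation changes $T$ by $0$ or $h$, and the change is zero unless $\nu<r$ beforehand. Since $\exp(h^2/\sigma^2)=n^{l/8}$, we get $P_*\in\mathcal P(T,\sigma)$.

Let $X\sim P_*^n$. The vectors $(b_i-\langle a_i,s\rangle)_{i\le n}$, indexed by $s$, are uniform and pairwise independent. The number of $s$ that violate exactly $l$ equations therefore has mean $2^{-k}\binom nl\ge10$ and variance at most its mean. By Chebyshev's inequality, $\PP(\nu(X)>l)\le1/10$.

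Pick $\hat s$ uniformly among the minimizers that define $\nu(X)$, and let $Y_i=(a_i,\langle a_i,\hat s\rangle)$. Then $d(X,Y)=\nu(X)$. Adding $\langle a_i,s\rangle$ to every $b_i$ preserves the law of $X$ and translates the set of minimizers by $s$. Hence $\hat s$ is uniform and independent of $(a_i)_{i\le n}$. So the law of $Y$ is the uniform mixture of the laws $P_s^n$.

If $\PP(R(Y)\ge hr/2)\ge1/2$, then under some $P_s$ the procedure errs by at least $hr/2$ with probability at least $1/2$. Otherwise, by \eqref{e-rare}, the event
\[
\{R(Y)<hr/2,\ r\le\nu(X)\le l\}
\]
has probability at least $1/2-1/10-n^{-l/8}\ge1/3$. On this event $T(X)=hr$ and $d(X,Y)\le l$, so the error under $P_*$ exceeds $hr/2$. Finally, $hr/2\ge e/23$.

For Remark \ref{r-moments}, take $h=\sigma n^{l/(8p)}$ instead. By \eqref{e-rare} the increments have $L^p$ norm at most $\sigma$, and $hr/2\ge1/2$ when $\sigma=n^{-1/2}$ and $l\ge4p$.
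\end{proof}

\section*{Proofs of Section \ref{s-tools}}

\begin{proof}[Proof of Lemma \ref{l-blind}]
Write $g-g_i=A_i+B_i$, where $A_i$ is $g-g_i$ clipped to $[-b,b]$. For $i\in S$ we have $(g_i)_S=0$, and so $g_S=(A_i)_S+(B_i)_S$. Hence, for non-empty $S$,
\[
g_S^2\le2\min_{i\in S}(A_i)_S^2+2\sum_{i\in S}(B_i)_S^2 .
\]
The last term contributes at most $2\sum_i\|B_i\|^2=2\sum_i\E(|g-g_i|-b)_+^2$ to $\|g\|_\chi^2$. It remains to bound $\sum_S\E[(1-\chi_S)\min_{i\in S}(A_i)_S^2]$.

For $|S|>m$, bound the minimum by the average over $i\in S$. These sets contribute at most $m^{-1}\sum_i\|A_i\|^2\le nb^2/m$.

For $|S|=k\le m$,
\[
(1-\chi_S)\min_{i\in S}(A_i)_S^2\le\sum_{\emptyset\ne J\subseteq S}\one_{\{w_{k,J}>M^2/n\}}(A_{\min J})_S^2 .
\]
Fix $k$ and $J$. The indicator depends only on $X_J$, and by \eqref{e-parseval}
\[
\sum_{S\supseteq J}\E[(A_{\min J})_S^2\mid X_J]=\E[(D_JA_{\min J})^2\mid X_J]\le4^mb^2 .
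\]
Moreover $\sum_{J\ne\emptyset}\E w_{k,J}\le2^k\sum_{|S|=k}\|f_S\|^2$. By Markov's inequality, the sets with $|S|\le m$ contribute at most
\[
4^mb^2\sum_{k\le m}\sum_{J\neq\emptyset}\PP(w_{k,J}>M^2/n)\le8^mnb^2v/M^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-fourth}]
Let $u_S=D_S(\chi_Sf_S)$ for $S\neq\emptyset$. These are the Hoeffding terms of $f^\circ-\E f$. They are bounded, they vanish for $|S|>m$, and $\sum_S\|u_S\|^2\le v$.

We first show that, for every non-empty $J$,
\begin{equation}\label{e-flat}
\sum_{S\supseteq J}\E[u_S^2\mid X_J]\le\kappa:=4^mmM^2/n\quad\text{a.s.}
\end{equation}
We may assume $|J|\le m$. Put $y=\sum_{S\supseteq J}D_{S\setminus J}(\chi_Sf_S)$. Given $X_J$, the summands are orthogonal and each $D_{S\setminus J}$ is an orthogonal projection. Thus
\[
\E[y^2\mid X_J]\le\sum_{S\supseteq J}\E[\chi_Sf_S^2\mid X_J]\le\sum_{k=|J|}^mw_{k,J}\one_{\{w_{k,J}\le M^2/n\}}\le mM^2/n .
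\]
For $j\in J$, Jensen's inequality shows that $E_j$ does not increase the norm $y\mapsto\operatorname{ess\,sup}\E[y^2\mid X_J]^{1/2}$. So $D_J$ increases it by a factor of at most $2^m$. Since $D_Jy=D_Jf^\circ$, \eqref{e-flat} follows from \eqref{e-parseval}.

Next, let $Y$ be centered, $Y'$ an independent copy, $\epsilon$ an independent uniform sign and $a$ a constant. By Jensen's inequality, symmetry and convexity,
\[
\E(a+Y)^4\le\E(a+Y-Y')^4=\E\big(a+\epsilon(Y-Y')\big)^4\le\E(a+2\epsilon Y)^4 .
\]
Apply this conditionally, one coordinate at a time, to $D_if^\circ=\sum_{S\ni i}u_S$. Then use Bonami's inequality \cite[Chapter 9]{OD}, which states that a polynomial $q$ of degree at most $m$ in independent signs has $\E q^4\le9^m(\E q^2)^2$. We obtain
\[
\E(D_if^\circ)^4\le\E\Big(\sum_{S\ni i}2^{|S|}u_S\prod_{j\in S}\epsilon_j\Big)^4\le144^m\,\E\Big(\sum_{S\ni i}u_S^2\Big)^2 .
\]
If $S\cap S'=J$, then $\E[u_{S'}^2\mid X_S]=\E[u_{S'}^2\mid X_J]$. By \eqref{e-flat},
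\begin{align*}
\sum_i\E\Big(\sum_{S\ni i}u_S^2\Big)^2&=\sum_{S,S'}|S\cap S'|\,\E[u_S^2u_{S'}^2]\\
&\le m\sum_S\sum_{\emptyset\ne J\subseteq S}\E\Big[u_S^2\sum_{S'\supseteq J}\E[u_{S'}^2\mid X_J]\Big]\le m2^m\kappa v .
\end{align*}
The lemma follows because $m^2\,1152^m\le50^{2m}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-repair}]
We start with one variable. Let $\zeta(s)=\operatorname{sign}(s)(|s|-b)_+$. For a square integrable $y$, let $a(y)$ be the smallest root of $\E\zeta(y-a)=0$, and let $Wy$ be $y$ clipped to $[a(y)-b,a(y)+b]$. The roots minimize the convex function $a\mapsto\E\zeta(y-a)^2$. So $Wy$ is the nearest function to $y$ whose essential range lies in an interval of length $2b$. Both $a$ and $W$ are monotone and commute with adding constants. Consequently
\begin{equation}\label{e-sup}
|y-y'|\le2b\ \text{ a.s.}\quad\Longrightarrow\quad|Wy-Wy'|\le2b\ \text{ a.s.}
\end{equation}

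Let $K_i$ be the closed convex set of $y\in L^2$ with $|y(X)-y(X^{(i)})|\le2b$ a.s. Let $W_i$ apply $W$ in the $i$-th variable, with the others held fixed. The center $a$ is measurable in the other variables, since $\{a\le s\}=\{E_i\zeta(y-s)\le0\}$. By Fubini's theorem, $W_i$ is the metric projection onto $K_i$, and \eqref{e-sup} gives $W_iK_j\subseteq K_j$.

Put $r_j(y)=y-W_jy$. This map is $1$-Lipschitz on $L^2$, and it is the gradient of the convex function $\frac12\dist(y,K_j)^2$. Since $W_iW_jy\in K_j$ and $W_i$ is non-expansive,
\[
\dist(W_iy,K_j)\le\|W_iy-W_iW_jy\|\le\dist(y,K_j).
\]
By convexity, $\langle r_j(y),W_iy-y\rangle\le0$. That is, $\langle r_i(y),r_j(y)\rangle\ge0$ for all $i,j$.

Solve $\dot y_t=-\sum_ir_i(y_t)$ in $L^2$ with $y_0=u$. A global solution exists because the right-hand side is Lipschitz. Let $H_t^2=\sum_i\|r_i(y_t)\|^2$. Then $\frac{d}{dt}H_t^2=-2\|\dot y_t\|^2$, and $\|\dot y_t\|\ge H_t$ because the cross terms are non-negative. While $H_t>0$ we therefore have
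\[
\dot H_t\le-\|\dot y_t\|\le-H_t,
\]
and the solution is constant once $H_t=0$. So $H_t\to0$ and $\int_0^\infty\|\dot y_t\|\,dt\le H_0$. Thus $y_t$ converges to some $y\in\bigcap_iK_i$ with $\|u-y\|\le H_0$. The function $u-\zeta(D_iu)$ belongs to $K_i$, which gives
\[
H_0^2\le\sum_i\E\zeta(D_iu)^2\le b^{-2}\sum_i\E(D_iu)^4 .
\]

It remains to find a version of $y$ that is Lipschitz everywhere. By telescoping, redrawing the coordinates in a set $S$ changes $y$ by at most $2b|S|$ a.s. In particular $y$ has a bounded Borel version. Let $\mu_S(z)$ be the essential infimum of this version over the coordinates in $S$, with the others fixed at $z$. By Fubini's theorem $\mu_S$ is Borel. Almost everywhere, $y\le\mu_S+2b|S|$, and $\mu_{S'}\le\mu_S$ for $S'\supseteq S$. Put
\[
\bar\mu_S=\max_{S'\supseteq S}\mu_{S'},\qquad g=\min_S\big(\bar\mu_S+2b|S|\big).
\]
Since $\mu_\emptyset=y$, we have $g=y$ a.e. If $z$ and $z'$ differ only in coordinate $i$, then $\bar\mu_{S\cup\{i\}}(z')=\bar\mu_{S\cup\{i\}}(z)\le\bar\mu_S(z)$ for every $S$. Hence $g(z')\le g(z)+2b$.
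\end{proof}

\begin{proof}[Proof of Lemma \ref{l-average}]
(i) Let $U_r(x)$ be the supremum of $R$ on the ball of radius $r$ around $x$. Then $L\le U_r\le U$ for $r\le l$. If $d(x,y)=1$ then $U_r(y)\le U_{r+1}(x)$. Summing over $r$ gives $\bar R(y)-\bar R(x)\le(U_l(x)-U_0(x))/l$.

(ii) Let $R_B$ be $R$ clipped to $[-B,B]$, and put $g=\overline{R_B}$. By (i), $g$ is $(2B/l)$-Lipschitz and lies between the clipped values of $L$ and $U$. Therefore
\begin{equation}\label{e-dist}
\dist(g,[L,U])^2\le(L-B)_+^2+(-U-B)_+^2 .
\end{equation}

Fix $t\ge B$, and let $A$ be a Borel subset of $\{L>t\}$ with the same probability, which we may assume positive. Put $q=\PP(d(X,A)\le l)$. Every point within distance $l$ of $A$ has $R>t$, so $q\le\PP(R>t)\le4/B^2$.

Let $y=(1-d(\cdot,A)/l)_+$, and let $y_i$ be the supremum of $y$ over the $i$-th coordinate. We use two standard facts about $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$ \cite[Chapter 4]{BLM}. First, it is at most the sum of the expected entropies in the separate coordinates. Second, $\Ent(Y)\le\E[Y\log(Y/a)-Y+a]$ for every $a>0$. Apply the second fact in coordinate $i$ with $a=y_i^2$, and use $s^2\log s^2-s^2+1\le2(1-s)^2$ on $[0,1]$. This gives
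\[
\Ent(y^2)\le2\sum_{i=1}^n\E(y_i-y)^2\le\frac{2nq}{l^2},
\]
because $y_i-y$ is at most $1/l$ and vanishes when $d(\cdot,A)>l$. On the other hand, Jensen's inequality gives $\Ent(y^2)\ge\E[y^2]\log(1/\PP(y>0))\ge\PP(X\in A)\log(1/q)$. Hence
\[
\PP(L>t)\le\frac{n}{l^2\log(B/2)}\,\PP(R>t),\qquad t\ge B .
\]
Integrating against $2(t-B)\,dt$ bounds $\E(L-B)_+^2$ by $n\,\E(R-B)_+^2/(l^2\log(B/2))$. The same argument applies to $-R$. Adding the two bounds and using \eqref{e-dist} and $\|R\|^2\le4$ completes the proof.
\end{proof}

\end{document}
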